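# Telling dynamic seasonality from heteroscedastic and dependent errors: identifiability at any noise level and the length of record required

Claude

*Autonomous unpublished manuscript*

**Summary.** An oscillation with drifting amplitude and frequency can have exactly the spectrum of a stationary error process. For the nonparametric seasonality model of Chen, Cheng and Wu, we prove that the two can nevertheless be told apart at every noise level. The number of seasonal components is identifiable, and is consistently estimable from one record, under a trend and heteroscedastic linear errors whose filter and innovation law are both unknown. We also determine how long the record must be. Suppose that the errors are Gaussian with unknown spectral density at most $M$, and that the amplitude may vary by a factor $R$. If $R<1+\sqrt2$, the minimax record length for detecting seasonality has exact order $M^4$. In general it lies between $M^{cR/\log(2R)}$ and $M^{8R}$. The lower bound rests on a version of the Lovász local lemma that preserves moments.

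*Keywords:* Adaptive harmonic model; ARMA errors; Cumulants; Identifiability; Instantaneous frequency; Minimax testing

## 1. Introduction

Disease counts, respiratory signals and sunspot numbers rise and fall with a period that is visible but not constant. Since Yule (1927), two explanations of such records have competed. A rhythm may really be present, or random shocks may be passing through a resonant linear filter. When the period is fixed the question is classical, because a sinusoid gives a spectral line that eventually dominates any bounded spectral density. When the period drifts there is no line.

Chen, Cheng and Wu (2014) proposed a model containing both mechanisms. It adds together $K$ oscillations whose amplitudes and frequencies change at a small rate $\epsilon$, a trend, and a stationary error with slowly varying scale. They showed that a *noise-free* signal determines $K$, and determines its components up to $O(\epsilon)$. They also bounded the error of the synchrosqueezing transform (SST; Daubechies, Lu and Wu, 2011) when the noise is small. Deciding from noisy data whether seasonality exists, and how many components it has, was left open. Wu and Zhou (2025), in their bootstrap theory for SST, take $K$ as known and still describe its estimation as an open problem.

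The difficulty is that a component can be relied on to stay coherent for only about $\epsilon^{-1/2}$ samples. For fixed $\epsilon$ and strong errors, no window lifts it above the background, however long the record is. Averaging spectra does not help either, because an excess of power at any frequency can be charged to the unknown dependence of the errors.

We solve the problem for a wide class of linear errors, with no condition on the noise level. We first show that $K$ is identifiable. This follows from a general fact: if two bounded random signals become equal in law after independent linear errors are added, then their supports meet, up to an additive constant. We then give a consistent estimator of $K$. For Gaussian errors we also recover time averages of the amplitudes and frequencies, such as an index of respiratory rate variability, to within $O(\epsilon)$. The constant in this bound does not involve the noise level.

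Our main quantitative result concerns the record length. If a Gaussian error spectrum of height $M$ is known, an energy test detects seasonality from $O(M^2)$ observations. If it is unknown, the exponent is $4$ for shallow amplitude modulation. For deep modulation the exponent grows linearly, up to a logarithm, in the ratio of the largest to the smallest allowed amplitude. Hence no single power of the noise level suffices for all versions of the model.

Section 2 gives the model and the identifiability theorems. Section 3 gives the estimator and the bounds on the record length. Section 4 lists open problems. All proofs are in the Supplementary.

## 2. Model

We address three questions.

- **Q1:** Can dependent errors imitate a seasonal component, or conceal one?
- **Q2:** Can the number of components be learned from one record when the errors are large and of unknown law?
- **Q3:** How long must that record be?

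### 2.1 Some related approaches

Counting sinusoids of fixed frequency in coloured noise is treated by Kavalieris and Hannan (1994). Wu and Zhou (2020) allow nonstationary noise and abrupt changes in the oscillation. Candès, Charlton and Helgason (2008) detect chirps in Gaussian noise of known spectrum. Dahlhaus et al. (2017) prove identifiability for an oscillation whose phase follows a parametric stochastic model.

The closest identifiability theorem is due to Gassiat, Le Corff and Lehéricy (2022). They recover the law of a light-tailed random vector under unknown noise that splits into two independent blocks, given a non-degeneracy condition on the signal. Capitao-Miniconi, Gassiat and Lehéricy (2023) apply this to supports. Like them, we continue an identity between characteristic functions from a neighbourhood of the origin. Our errors, however, need not be independent at any lag, and we put no condition on the signal except boundedness.

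Removing Gaussian noise by higher cumulants is a standard device (Swami and Mendel, 1991; Antoni, 2006). For independent samples, moment matching is known to govern the dependence on a high noise level (Bandeira, Niles-Weed and Rigollet, 2020; Wu and Yang, 2020). Here the joint moments of a whole path must be matched, while its amplitude stays away from zero at every instant.

### 2.2 Signals and errors

We measure time in sampling intervals and observe
$$Y_t=f(t)+T_t+\sigma_t\Phi_t,\qquad t=1,\dots,n.\tag{1}$$
Fix $0<a_1\le a_2$, $0<c_1<c_2<1/2$ and $d,\epsilon>0$. Put $R=a_2/a_1$.

**Definition 2.1.** The class $\mathcal A_K$ consists of the functions
$$f(t)=\sum_{k=1}^K A_k(t)\cos(2\pi\phi_k(t)),\qquad t\in\mathbb R,$$
such that $A_k$ and $\phi_k'$ are $\epsilon$-Lipschitz and
$$a_1\le A_k\le a_2,\qquad c_1\le\phi_k'\le c_2,\qquad \phi_{k+1}'-\phi_k'\ge d.$$

Thus $\mathcal A_0=\{0\}$, and $K\le\bar K:=1+\lfloor(c_2-c_1)/d\rfloor$. After a change of constants, these classes contain those of Chen et al. (2014) sampled above the Nyquist rate.

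Fix a filter $\psi$ whose transfer function $\widehat\psi(\omega)=\sum_t\psi_te^{-2\pi i\omega t}$ is smooth, is supported in $(0,1/2)$ modulo $1$, and equals $2$ on $[c_1,c_2]$.

**Assumption (A1).** $|T_t|\le b$ and $|(\psi*T)_t|\le C_T\epsilon$ for all $t\in\mathbb Z$. Here $C_T$ is fixed and $b<\infty$ is arbitrary.

**Assumption (A2).** $\Phi=G+X$, where $G$ is a centred stationary Gaussian process with bounded spectral density. The process $X$ is stationary, independent of $G$, and of one of the following types.

- **(E1)** $P(B)X_t=\sum_{j=0}^q\xi_{t-j}(j)$. Here $B$ is the backshift, $P$ is a real polynomial with no zero on the unit circle, and the vectors $\xi_t=(\xi_t(0),\dots,\xi_t(q))$ are i.i.d.
- **(E2)** $X=h*\xi$. Here the $\xi_t$ are i.i.d. scalars, $\widehat h$ has no zero, and $\sum_t(1+|t|)^\alpha|h_t|<\infty$ for some $\alpha>0$.

The innovations are centred with finite variance, and are otherwise arbitrary.

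**Assumption (A3).** $0\le\sigma_t\le1$ and $|\sigma_{t+1}-\sigma_t|\le\epsilon_\sigma$.

The noise level is carried by $\Phi$ and is unrestricted. Type (E1) contains all stationary ARMA processes, finite sums of independent ones, and independent bursts of random shape and bounded duration.

Let $\mathcal X_K$ be the set of sequences $f+T$ on $\mathbb Z$ with $f\in\mathcal A_K$ and $T$ as in (A1). It is shift invariant. By the Arzelà–Ascoli theorem it is compact in the product topology.

### 2.3 Identifiability

A long record shows the law of a window placed at a random position, and in such a window the signal is random. We therefore state identifiability for random signals.

**Theorem 2.1 (Bounded signals in linear errors).** *For $i=1,2$, let $S_i$ be a uniformly bounded random sequence, and let $\Phi_i$ satisfy (A2) and be independent of $S_i$. Suppose that $S_1+\Phi_1$ and $S_2+\Phi_2$ have the same law. Then there are $x_i\in\operatorname{supp}S_i$ such that $x_1-x_2$ is a constant sequence. If both $\Phi_i$ are Gaussian, then $S_1$ and $S_2$ have the same law.*

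**Theorem 2.2 (Identifiability of the number of components).** *There is $\epsilon_0>0$, depending only on $a_1,a_2,c_1,c_2,d,\psi$ and $C_T$, with the following property. If $\epsilon\le\epsilon_0$ and the signals in Theorem 2.1 take values in $\mathcal X_{K_1}$ and $\mathcal X_{K_2}$, then $K_1=K_2$.*

The threshold $\epsilon_0$ does not depend on the errors. The constant in Theorem 2.1 cannot be dropped, since i.i.d. signs can be counted either as signal or as error.

Some structure on the errors is necessary. Section S.5 constructs a bounded, centred, finitely dependent stationary process whose paths all lie in $\mathcal A_1$. So $K$ is not identifiable under general stationary errors of unrestricted size, even with the strongest mixing conditions.

## 3. Method and Theory

### 3.1 Notation

For an integer $J\ge1$, let $\mathcal N_J$ be the set of errors in (A2) for which the spectral density of $G$ and $\mathbb E|\xi_0|^2$ are at most $J$, and

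- in case (E1), $q\le J$, $\deg P\le J$ and $1/J\le|P|\le J$ on the unit circle;
- in case (E2), $\sum_t(1+|t|)^{1/J}|h_t|\le J$ and $|\widehat h|\ge1/J$.

These sets increase with $J$ and exhaust (A2). Spectral densities are normalized so that white noise of variance $M$ has density $M$.

### 3.2 A minimum distance approach

Choose a window length $w$, a finite set $\mathcal U\subset\mathbb R^w$ and a block length $N$. For a sequence $y$, put
$$F(y)=\Big(\exp\Big\{i\sum_{s=1}^wu_sy_s\Big\}\Big)_{u\in\mathcal U}.$$
Let $\mathcal C_K$ be the set of all $\mathbb EF(S+\Phi)$, where $S$ is a random element of $\mathcal X_K$ and $\Phi\in\mathcal N_J$ is independent of $S$.

Split the window positions $0,\dots,n-w$ into consecutive blocks of length $N$, discarding any remainder. Let $\bar F_l$ be the average of $F(Y_{t+\cdot})$ over the $l$th block. Define
$$\widehat K=\operatorname*{argmin}_{0\le K\le\bar K}\ \sum_l\operatorname{dist}(\bar F_l,\mathcal C_K).$$

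### 3.3 Theory

From now on $\epsilon\le\epsilon_0$. We decrease $\epsilon_0$ if necessary, without changing what it depends on.

**Theorem 3.1.** *Consider model (1) with $f\in\mathcal A_K$, under (A1)–(A3).*

*(i) For every $J$ and $b$ there are $w,\mathcal U,N,\epsilon_\sigma>0$ and $C$ such that $\Pr(\widehat K\ne K)\le C/n$, uniformly in $K,f,T,\sigma$ and $\Phi\in\mathcal N_J$.*

*(ii) There is one sequence of estimators $\widehat K_n$, depending on neither $J$ nor $b$, such that $\Pr(\widehat K_n\ne K)\to0$ for every $b$ and every $\Phi$ in (A2). The convergence is uniform over $f$, $T$ and all $\sigma$ with $\epsilon_\sigma\le1/\log n$.*

*(iii) Suppose that $X=0$, and let $H$ be a Lipschitz function of the $K$ amplitudes and frequencies. For every $J$ and $b$ there are $\epsilon_\sigma>0$, $C$ and an estimator $\widehat H$ such that, uniformly as in (i),*
$$\Pr\Big\{\Big|\widehat H-\frac1n\sum_{t=1}^nH\big((A_k(t),\phi_k'(t))_{k\le K}\big)\Big|>C_H\epsilon\Big\}\le\frac Cn.$$
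*The constant $C_H$ does not depend on $J$, $b$ or $\epsilon$.*

To answer Q3, take $\sigma\equiv1$ and let $\Phi$ be centred stationary Gaussian with unknown spectral density at most $M$. Let $n^*(M)$ be the least $n$ for which some test of $K=0$ against $K=1$ has worst-case error probabilities summing to at most $1/2$. The signal classes stay fixed as $M$ grows.

**Theorem 3.2.** *The following hold for all sufficiently large $M$, with constants $c,C>0$ that do not depend on $M$.*

*(i) For every $R$ we have $n^*(M)\ge cM^4$. If $R<1+\sqrt2$, then also $n^*(M)\le CM^4$.*

*(ii) There is an absolute constant $c_0>0$ such that, for every $R\ge1$,*
$$M^{c_0R/\log(2R)}\ \le\ n^*(M)\ \le\ M^{8R}.$$

*(iii) For some finite $p$ depending only on the signal classes, $K\in\{0,\dots,\bar K\}$ can be estimated with error probability at most $CM^p/n$.*

We add three remarks.

(a) The lower bounds hold with no trend and for every $\epsilon>0$. Slower modulation changes how large $M$ must be, but it does not change these exponents.

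(b) In the lower bound of (ii), both hypotheses have the same error autocorrelation, and it has finite range. Only the error variance is unknown.

(c) Differencing preserves type (E1), and $\psi$ annihilates polynomials. Applying Theorem 2.1 to a differenced series therefore extends Theorem 2.2 to ARIMA errors and to trends with a bounded difference of some order.

## 4. Discussion

Under linear errors the number of seasonal components can be learned at any noise level. The cost of detecting seasonality is governed by the depth of amplitude modulation. Several questions remain.

- The exponents in Theorem 3.2(ii) differ by a factor of order $\log R$. We do not know the exact exponent for any $R\ge1+\sqrt2$.
- The set $\mathcal U$ is obtained by compactness, so Theorem 3.1 does not supply a practical algorithm.
- The admissible $\epsilon_\sigma$ depends on $J$, although $\epsilon_0$ does not. We do not know whether this dependence is necessary.
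- Nonlinear errors such as GARCH processes are not covered.

---

# Supplementary Materials

## S.1 Proof of Theorem 2.1

For $u\in\ell^1(\mathbb Z)$, put
$$\Lambda(u)=\log\mathbb Ee^{\langle u,S_1\rangle}-\log\mathbb Ee^{\langle u,S_2\rangle}.$$
This function is analytic near every real $u$, and $|\Lambda(u)|\le C\|u\|_1$ for real $u$. The derivative $\partial_{t_1}\cdots\partial_{t_j}\Lambda(u)$ is the difference of the joint cumulants of the two signals after both laws are tilted by $e^{\langle u,\cdot\rangle}$. Write $\Delta(t_1,\dots,t_j)$ for its value at $u=0$. The *spread* of the indices is $\max_i t_i-\min_i t_i$.

**Lemma S.1.** *Suppose that $\Delta$ is shift invariant, and vanishes whenever $j\ge3$ and the spread exceeds $q$. Then the supports of $S_1$ and $S_2$ contain sequences that differ by a constant.*

*Proof.* Let $\delta_s$ be the unit vector at $s$. If $|s-t|>q$, then
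$$\Lambda(v\delta_s+v\delta_t)-\Lambda(v\delta_s)-\Lambda(v\delta_t)=\Delta(s,t)v^2$$
near $v=0$, and hence for all real $v$. The left side is $O(|v|)$, so $\Delta(s,t)=0$.

Every monomial in the Taylor series of $\Lambda$ therefore has spread at most $q$. Grouping the monomials by their smallest index gives, for finitely supported $u$,
$$\Lambda(u)=\sum_s\big\{\Lambda(u1_{[s,s+q]})-\Lambda(u1_{[s+1,s+q]})\big\}.\tag{S.1}$$

Take $S_1$ and $S_2$ independent and set
$$\eta_1=(S_2(0),\dots,S_2(q))+(0,S_1(1),\dots,S_1(q)).$$
Define $\eta_2$ by exchanging $S_1$ and $S_2$. Let $\eta_{i,s}$, $s\in\mathbb Z$, be independent copies of $\eta_i$, independent of the signals, and put $N_i(t)=\sum_{j=0}^q\eta_{i,t-j}(j)$.

By shift invariance, the right side of (S.1) equals $\log\mathbb Ee^{\langle u,N_2\rangle}-\log\mathbb Ee^{\langle u,N_1\rangle}$. Thus $S_1+N_1$ and $S_2+N_2$ have the same law, and all four processes are bounded.

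Restrict them to $[-n,n]$. The support of a sum of independent bounded vectors is the sum of the supports. The lexicographic maximum of a sum of compact sets is the sum of their lexicographic maxima. At each $|t|\le n-q$, the lexicographic maximum for $N_i$ therefore equals $\beta_i$, the sum of the coordinates of the lexicographic maximum of $\operatorname{supp}\eta_i$.

Hence some $x_i\in\operatorname{supp}S_i$ satisfy $x_1+\beta_1=x_2+\beta_2$ on $[-n+q,n-q]$. Let $n\to\infty$ and use compactness. ∎

**Step 1: Reduction.** Call a process of type (E1) with $P=1$ a *moving sum*. We may apply to both sides any real $\ell^1$ filter whose transfer function has no zero. By Wiener's lemma it has an $\ell^1$ inverse, so it preserves both the equality of laws and the conclusion.

If both $X_i$ have type (E1), apply $P_1P_2$, which makes both moving sums. Otherwise, say $X_2$ has type (E2), and apply $P_1$ or $h_1^{-1}$. Then $X_1$ is a moving sum of some order $q$, and $X_2=g*\xi$ with $g\in\ell^1$ and $\widehat g$ nowhere zero. If $g$ has finite support, $X_2$ is again a moving sum.

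For real $u$ with $\|u\|_1$ small, all the characteristic functions are close to $1$, and
$$\Lambda(iu)=\log\mathbb Ee^{i\langle u,\Phi_2\rangle}-\log\mathbb Ee^{i\langle u,\Phi_1\rangle}.\tag{S.2}$$
In particular $\Lambda$ is shift invariant.

If both errors are Gaussian, $\Lambda$ is a quadratic form of linear growth. It is therefore zero, which proves the last assertion of the theorem.

If both $X_i$ are moving sums of order at most $q$, the right side of (S.2) is a quadratic form plus terms that each involve $q+1$ consecutive coordinates. Then $\partial_s\partial_t\Lambda$ is constant for $|s-t|>q$, and Lemma S.1 applies.

It remains to treat $g$ with infinite support.

**Step 2: The innovation law.** We isolate one innovation by a mixed derivative, as in the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973). Write $(g^\star u)_t=\sum_sg_{s-t}u_s$. Let $\ell$ be the logarithm of the characteristic function of $\xi_0$, which is $C^2$ near $0$.

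Choose $a,a'$ with $|a-a'|>q$ and $g_ag_{a'}\ne0$. Choose $e\in\ell^1$ with $g^\star e=\delta_0$. The contribution of $X_2$ to (S.2) is $\sum_t\ell((g^\star u)_t)$. Applying $\partial_a\partial_{a'}$ at $u=ve$ gives
$$-(\partial_a\partial_{a'}\Lambda)(ive)=g_ag_{a'}\ell''(v)+\text{const}.$$
So $\ell(v)=\lambda(iv)$ near $0$, where $\lambda$ is real analytic on all of $\mathbb R$ and
$$g_ag_{a'}\lambda''(v)=(\partial_a\partial_{a'}\Lambda)(ve)+\text{const}.$$

Put $U_i=\langle e,S_i\rangle$ and let $j\ge3$. Then $g_ag_{a'}\lambda^{(j)}(v)$ is a difference of two joint cumulants of $S_i(a)$, $S_i(a')$ and $j-2$ copies of $U_i$, under the tilts $e^{vU_i}$. Centre $U_i$ and expand each cumulant in moments. Since all the variables are bounded, the cumulant is at most $C_j\operatorname{var}_v(U_i)^{1/2}$ in absolute value.

The tilted variance is the derivative of the tilted mean, so $\int\operatorname{var}_v(U_i)\,dv\le2\|U_i\|_\infty$. Thus $\lambda^{(j)}$ and $\lambda^{(j+1)}$ lie in $L^2(\mathbb R)$, and so
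$$\lambda^{(j)}(v)\to0\quad\text{as }|v|\to\infty,\qquad j\ge3.\tag{S.3}$$

**Step 3: Tilting.** Let $\varrho$ be the autocovariance of $G_2$ minus that of $G_1$. It tends to zero by the Riemann–Lebesgue lemma. For indices of spread greater than $q$, (S.2) gives
$$\partial_{t_1}\cdots\partial_{t_j}\Lambda(u)=\sum_tg_{t_1-t}\cdots g_{t_j-t}\,\lambda^{(j)}((g^\star u)_t)+1_{\{j=2\}}\varrho(t_1-t_2)\tag{S.4}$$
for small imaginary $u$. The series converges locally uniformly in a complex neighbourhood of any finite-dimensional real coordinate space. So (S.4) holds for every finitely supported real $u$.

Fix $v>0$ and tilt both signals by $u^N=v1_{[-N,N]}$. Take weak limits $S_i^v$ along a subsequence $N\to\infty$. They are carried by $\operatorname{supp}S_i$. Let $\Delta^v$ be their cumulant difference.

We check that $\Delta^v$ is shift invariant. Shifting $t_1,\dots,t_j$ by one has the same effect as shifting $u^N$ by one. This changes two coordinates $s$ of $u^N$, each with $|s|\ge N$, by the amount $v$. By (S.4), $\partial_s\partial_{t_1}\cdots\partial_{t_j}\Lambda(u)\to0$ as $|s|\to\infty$, uniformly for $\|u\|_\infty\le v$. The change therefore vanishes in the limit.

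For $j\ge3$ and spread greater than $q$, dominated convergence in (S.4) gives
$$\Delta^v(t_1,\dots,t_j)=\lambda^{(j)}\big(v\widehat g(0)\big)\sum_tg_{t_1-t}\cdots g_{t_j-t}.$$
Take weak limits again along a sequence $v\to\infty$. By (S.3) they satisfy the hypotheses of Lemma S.1, and they are still carried by the original supports. ∎

## S.2 Proof of Theorem 2.2

For $x\in\mathcal X_K$, let $Z(x)=((\psi*x)_t)_{0\le t<2\bar K}$. Put $\beta_k=A_k(0)e^{2\pi i\phi_k(0)}$ and $\omega_k=\phi_k'(0)$. By Taylor's theorem, $f(t)$ differs from $\operatorname{Re}\sum_k\beta_ke^{2\pi i\omega_kt}$ by at most $C\epsilon(1+t^2)$. Since $\psi$ decays rapidly,
$$|Z(x)-\Pi_K(\beta,\omega)|\le C\epsilon,\qquad \Pi_K(\beta,\omega):=\Big(\sum_k\beta_ke^{2\pi i\omega_kt}\Big)_{0\le t<2\bar K}.\tag{S.5}$$
Here $C$ does not depend on $b$.

The parameters $(\beta,\omega)$ range over a compact set that does not depend on $\epsilon$. By the Vandermonde determinant, each $\Pi_K$ is injective there, and different values of $K$ give disjoint images. Hence the sets $Z(\mathcal X_K)$ are pairwise disjoint for small $\epsilon$. Adding a constant to $x$ does not change $Z(x)$, so Theorem 2.1 gives $K_1=K_2$. ∎

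The confluent Vandermonde determinant shows that the differential of $\Pi_K$ is also injective. By compactness, $\Pi_K^{-1}$ is Lipschitz on the image. We use this below.

## S.3 Proof of Theorem 3.1

**Step 1: Choice of $\mathcal U$.** For $\Phi\in\mathcal N_J$ we can write $X_t=\sum_sh_{t-s}\cdot\xi_s$, where the vector filter $h$ ranges over a compact subset of $\ell^1$. The innovation laws form a weakly compact set, and the Gaussian spectral densities form a weak-\* compact set. Truncating $h$ shows that the law of $\Phi$ is continuous in these three parameters. So $\mathcal N_J$ is weakly compact. It is also closed under multiplication by constants in $[0,1]$.

Consider all quadruples of laws of $(S,\Phi,S',\Phi')$ with $S\in\mathcal X_K$, $S'\in\mathcal X_{K'}$, $K\ne K'$ and $\Phi,\Phi'\in\mathcal N_J$. They form a compact set. By Theorem 2.2, for each quadruple the characteristic functions of the two sums differ at some finitely supported $u$. This is an open condition, so finitely many $u$ suffice.

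By shift invariance we may place their supports in some $[1,w]$. With this $\mathcal U$, the compact sets $\mathcal C_K$ are at mutual distance at least $4\kappa$ for some $\kappa>0$.

**Step 2: A variance bound.** Suppose that $D$ depends on a set $I$ of coordinates, and that $|D(y)-D(y')|\le C|I|^{-1}\sum_{t\in I}|y_t-y_t'|$. We claim that
$$\operatorname{var}D(Y)\le C'/|I|.\tag{S.6}$$
Given $X$, the Gaussian Poincaré inequality bounds the variance by $C^2J/|I|$. The Efron–Stein inequality bounds the variance of $\mathbb E(D\mid X)$ by
$$\frac{C^2J}{|I|^2}\sum_s\Big(\sum_{t\in I}|h_{t-s}|\Big)^2\le\frac{C^2J\|h\|_1^2}{|I|}.$$
Together these prove (S.6).

**Step 3: Parts (i) and (ii).** On the $l$th block, replace $\sigma_t$ by its first value. This changes $\bar F_l$ by at most $C(N+w)\epsilon_\sigma$ in $L^1$. The modified average has a mean $p_l\in\mathcal C_K$: take $S$ to be $f+T$ shifted to a uniformly chosen position in the block. By (S.6),
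$$\mathbb E|\bar F_l-p_l|\le CN^{-1/2}+C(N+w)\epsilon_\sigma.$$
Choose $N$, and then $\epsilon_\sigma$, to make this at most $\kappa$.

Let $D$ be the average of $|\bar F_l-p_l|$ over the blocks. By (S.6) and Chebyshev's inequality, $\Pr(D\ge2\kappa)\le C/n$. When $D<2\kappa$, the average distance to $\mathcal C_K$ is below $2\kappa$, and the average distance to any other $\mathcal C_{K'}$ is above $2\kappa$. This proves (i).

For (ii), use (i) with $b=J=J_n$. Let $J_n\to\infty$ so slowly that, for large $n$, the constant $C$ is at most $\sqrt n$ and the admissible $\epsilon_\sigma$ is at least $1/\log n$.

**Step 4: Part (iii).** Regard $H$ as a function of $(\beta,\omega)$. Extend $H\circ\Pi_K^{-1}$ to a Lipschitz function $\widetilde H$ on $\mathbb C^{2\bar K}$, and put $\Theta=\widetilde H\circ Z$. This function is continuous on $\mathcal X_K$. By (S.5) it is within $C_H'\epsilon$ of the value of $H$ at time $0$, where $C_H'$ does not depend on $J$, $b$ or $\epsilon$.

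Repeat Step 1 for Gaussian errors, on the compact set of quadruples with $S,S'\in\mathcal X_K$ and $|\mathbb E\Theta(S)-\mathbb E\Theta(S')|\ge\epsilon$. The last assertion of Theorem 2.1 yields $\mathcal U$ and $L\ge1$ such that, for all such signals and errors,
$$|\mathbb E\Theta(S)-\mathbb E\Theta(S')|\le\epsilon+L\,|\mathbb EF(S+\Phi)-\mathbb EF(S'+\Phi')|.$$
The inequality is trivial for the remaining quadruples. Hence the function
$$\Xi(p)=\inf_{S,\Phi}\big\{\mathbb E\Theta(S)+L\,|p-\mathbb EF(S+\Phi)|\big\}$$
is $L$-Lipschitz, and is within $\epsilon$ of $\mathbb E\Theta(S)$ at $p=\mathbb EF(S+\Phi)$.

Let $\widehat H$ be the average of the $\Xi(\bar F_l)$. Its error is at most $(C_H'+1)\epsilon+LD+O((N+w)/n)$. Apply Step 3 with $\kappa=\epsilon/L$, and enlarge $C$ to cover small $n$. ∎

## S.4 Proof of the upper bounds in Theorem 3.2

Say that $m$ *separates* $K$ and $K'$ if no stationary laws on $\mathcal X_K$ and $\mathcal X_{K'}$ share all their joint cumulants of orders $3,\dots,m$.

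**Step 1: Separation gives error probability $CM^m/n$.** By compactness, finitely many of these cumulants already separate the two sets of stationary laws by a positive margin. They involve a window of some length $w$.

For $x\in\mathcal X_K$, let $\mu_{x,n}$ be the law of $x$ shifted to a uniform position in $0,\dots,n-w$. Every weak limit of such laws as $n\to\infty$ is stationary. So their cumulant vectors approach the set of stationary ones, uniformly in $x$.

The sample moments of the windows of $Y$ are unbiased for the convolution of $\mu_{x,n}$ with the law of $\Phi$. This convolution has the same cumulants of order at least $3$ as $\mu_{x,n}$.

For $M\ge1$, the sample moments of $Y/\sqrt M$ have bounded means. Their gradients have $n$ coordinates of size $O(1/n)$ in $L^2$, so the Gaussian Poincaré inequality gives variances $O(1/n)$. Cumulants are polynomials in moments, and those of order $j$ scale by $M^{j/2}$. An accuracy of $cM^{-m/2}$ in the scaled moments therefore resolves the margin, and Chebyshev's inequality gives the claim.

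**Step 2: Some finite order separates.** Suppose that no $m$ separates $K\ne K'$. Taking weak limits gives stationary laws with the same cumulants of every order at least $3$. Lemma S.1 then contradicts Section S.2. With Step 1, this proves (iii).

**Step 3: The order needed for $K=0$ against $K=1$.** Let $S$ be stationary and put $z=(\psi*S)_0$. Since $\widehat\psi(0)=0$ and $\widehat\psi(\omega)\widehat\psi(-\omega)\equiv0$, we have $\mathbb Ez=\mathbb Ez^2=0$. By (S.5), $z=O(\epsilon)$ on $\mathcal X_0$, and $|z|$ is within $O(\epsilon)$ of $[a_1,a_2]$ on $\mathcal X_1$.

Suppose that $m$ fails to separate along a sequence $\epsilon\to0$. The cumulants of $(\operatorname{Re}z,\operatorname{Im}z)$ are linear in those of $S$. In the limit we obtain a variable with $a_1\le|z|\le a_2$, with $\mathbb Ez=\mathbb Ez^2=0$, and with vanishing cumulants of orders $3,\dots,m$. Its moments up to order $m$ are those of a circular Gaussian, so for some $s>0$,
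$$\mathbb E|z|^{2j}=j!\,s^j,\qquad 2j\le m.$$

First take $m=4$. Then
$$0\le\mathbb E(|z|^2-a_1^2)(a_2^2-|z|^2)=-2s^2+(a_1^2+a_2^2)s-a_1^2a_2^2.$$
This forces $R+R^{-1}\ge2\sqrt2$, that is, $R\ge1+\sqrt2$. The upper bound in (i) follows.

Next take $l=\lceil\sqrt2R\rceil$ and $m=4l-2<8R$. The variable $U=|z|^2/s$ has standard exponential moments up to order $2l-1$. Let $x_1<\dots<x_l$ be the zeros of the Laguerre polynomial $L_l$, and put $p_i(x)=L_l(x)/(x-x_i)$. Orthogonality gives $\mathbb E(U-x_i)p_i(U)^2=0$, while $\mathbb Ep_i(U)^2>0$. Thus $a_1^2/s\le x_1$ and $a_2^2/s\ge x_l$.

The coefficients of $L_l$ give
$$\sum_i x_i=l^2,\qquad\sum_i x_i^{-1}=l,\qquad\sum_i x_i^{-2}=l(l+1)/2.$$
Hence $x_l\ge l$ and $x_1^{-1}\ge(l+1)/2$. So $R^2\ge l(l+1)/2>R^2$, a contradiction. This proves the upper bound in (ii). ∎

## S.5 Proof of the lower bound in Theorem 3.2(i)

**Step 1: A finitely dependent seasonality.** Holroyd and Liggett (2016, Corollary 6) show that every non-lattice shift of finite type carries a stationary finitely dependent process. Non-lattice means that the possible recurrence times of some allowed pattern have greatest common divisor $1$.

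Apply this to sets of marked integers whose gaps are all $L$ or $L+1$. Two marks at distance $L$ can recur after $L$ steps and after $2L+1$ steps, so the condition holds.

Attach independent uniform phases $\Theta_s\in\mathbb R/\mathbb Z$ to the integers. Fix $\omega\in(c_1,c_2)$, and a smooth function $\beta$ equal to $0$ near $0$ and to $1$ near $1$. Between consecutive marks $s<s'$, set
$$\phi(t)=\Theta_s+\omega(t-s)+D_s\,\beta\Big(\frac{t-s}{s'-s}\Big)\pmod 1,$$
where $D_s\in[0,1)$ makes $\phi(s')=\Theta_{s'}$.

For large $L$, the function $f=a_1\cos2\pi\phi$ lies in $\mathcal A_1$. On $\mathbb Z$ it is stationary and $k$-dependent for some $k$. Adding $1/2$ to every phase shows that $f$ and $-f$ have the same law. Let $\Sigma$ be its covariance matrix and $s_f$ its spectral density, which is bounded.

**Step 2: The chi-square divergence.** Under the null, let $Y$ be Gaussian white noise of variance $M$. Under the alternative, let $Y=f+\Phi$, where $\Phi$ is Gaussian with density $M-s_f$. For $u\in\mathbb C^n$ write
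$$\mathcal G(u)=e^{-u^\top\Sigma u/2}\,\mathbb Ee^{u^\top f}=\sum_\alpha b_\alpha\frac{u^\alpha}{\alpha!}.$$
The likelihood ratio is square integrable, because the alternative mixes Gaussians with bounded means and nonsingular covariance at most $MI$. Expanding it in Hermite polynomials gives
$$1+\chi^2=\sum_\alpha\frac{b_\alpha^2}{\alpha!\,M^{|\alpha|}}.$$

By symmetry $\log\mathcal G(u)=O(|u|^4)$, so $b_\alpha=0$ for $1\le|\alpha|\le3$. On the polydisc $|u_t|\le\sqrt{\alpha_t}$ we have $|\mathcal G|\le e^{C|\alpha|}$. Cauchy's estimate then gives $b_\alpha^2/\alpha!\le C^{|\alpha|}$.

Finally, $b_\alpha$ factorizes over the clusters of the support of $\alpha$ that are separated by more than $k$. There are at most $n(k+1)^{j-1}$ single-cluster multi-indices of degree $j$. Therefore
$$1+\chi^2\le\exp\Big\{n\sum_{j\ge4}(C'/M)^j\Big\}.$$
If $n\le cM^4$ with $c$ small, the total variation distance is below $1/2$. Every test then has total error above $1/2$. ∎

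## S.6 Proof of the lower bound in Theorem 3.2(ii)

We construct a smooth complex path that has Gaussian moments up to order $m$ and never enters a disc about the origin. The first lemma does this in general form. Its proof runs the resampling scheme of Moser and Tardos (2010) with a *signed* kernel. Positivity of the outcome is then recovered by the usual induction for polymer partition functions (see Scott and Sokal, 2005).

**Lemma S.2 (Local lemma with moments).** *Let $(\Omega,\gamma)$ be a probability space, and let $V$ be a space of integrable functions containing the constants. Let $\Gamma$ be a real kernel such that, for some $C_0\ge1$,*
$$\int\Gamma(x,y)p(y)\,\gamma(dy)=p(x)\quad(p\in V),\qquad\sup_y\int|\Gamma(x,y)|\,\gamma(dx)\le C_0.$$
*Let $E_1,\dots,E_n\subset\Omega^n$ be events such that $E_k$ depends only on the $x_j$ with $|j-k|\le2$. Suppose that*
$$\int1_{E_k}(x)\,|\Gamma(x_k,y)|\,\gamma(dx_k)\le\theta$$
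*for all $y$ and all values of the other coordinates. If $\theta\le\theta_0(C_0)$, then some probability measure gives every $E_k$ mass zero and agrees with $\gamma^n$ on all products $\prod_kp_k(x_k)$ with $p_k\in V$. The constant $\theta_0(C_0)>0$ does not depend on $n$.*

*Proof.* Put $\tau=C_0\theta^{1/3}$, and choose $\theta_0$ so that $22\tau\le1/192$. Let $I(x)=\{k:x\in E_k\}$, and call $x$ *good* if $I(x)=\emptyset$. For nonempty $I$ and bounded $g$, define
$$(\mathcal T_Ig)(y)=\int g(x)\,1_{\{I(x)=I\}}\prod_{k\in I}\Gamma(x_k,y_k)\,\gamma(dx_k),$$
where $x=y$ outside $I$. For a product $p$ as in the statement, Fubini's theorem gives
$$\int p\,\mathcal T_Ig\,d\gamma^n=\int_{\{I(x)=I\}}p\,g\,d\gamma^n.\tag{S.7}$$

One residue class modulo $3$ contains at least a third of $I$. For $k$ in this class, $E_k$ involves no other variable of the class. Integrating those variables first shows that $\|\mathcal T_Ig\|_\infty\le\tau^{|I|}\|g\|_\infty$.

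Let $N(I)$ be the set of indices within distance $2$ of $I$. Changing the coordinates in $I$ cannot create a bad event outside $N(I)$. So $\mathcal T_{I'}\mathcal T_I=0$ unless $I'\subset N(I)$.

A *history* is a finite sequence of nonempty sets with $I_{j+1}\subset N(I_j)$. Its *size* is $\sum_j|I_j|$. We claim that
$$\sum_{\text{histories with }I_1=I}20^{-\text{size}}\le10^{-|I|}.\tag{S.8}$$
This follows by induction on the maximal length allowed, because
$$20^{-|I|}\sum_{I'\subset N(I)}10^{-|I'|}\le20^{-|I|}\,1.1^{5|I|}\le10^{-|I|}.$$

By (S.8), the series $g=\sum\mathcal T_{I_l}\cdots\mathcal T_{I_1}1$ over all histories, including the empty one, converges absolutely and uniformly. It satisfies $g=1+\sum_I\mathcal T_Ig$. Multiply by $p$, integrate and use (S.7). The bad configurations cancel, leaving
$$\int_{\text{good}}p\,g\,d\gamma^n=\int p\,d\gamma^n.$$
It remains to show that $g(y)>0$ for every good $y$.

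Fix such a $y$. Let $w(U)$ be the contribution to $g(y)$ from the histories with $\bigcup_jI_j=U$. Then $w(\emptyset)=1$. These histories have size at least $|U|$, so (S.8) gives
$$|w(U)|\le(20\tau)^{|U|}\,1.1^{|U|}\le192^{-|U|}.$$

We next show that $w(U\cup U')=w(U)w(U')$ when $\operatorname{dist}(U,U')\ge5$. The term of a history $(I_1,\dots,I_l)$ is the integral of
$$\prod_{j=1}^l1_{\{I(x^j)=I_j\}}\prod_{k\in I_j}\Gamma(x^j_k,x^{j+1}_k),$$
where $x^{l+1}=y$ and $x^j=x^{j+1}$ outside $I_j$. Every $x^j$ equals $y$ outside $U\cup U'$. No event involves coordinates of both $U$ and $U'$, and an event involving neither does not occur, since $y$ is good. Each indicator therefore splits into a factor for $U$ and a factor for $U'$.

The sequence $(I_j\cap U)_j$ is a history followed by empty sets. At the empty steps $x^j=y$ on $U$, so the factor for $U$ equals $1$. The same holds for $U'$. Thus histories with union $U\cup U'$ correspond bijectively to pairs of histories with unions $U$ and $U'$, and their terms multiply.

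Put $Z_j=\sum_{U\subset[1,j]}w(U)$, with $Z_j=1$ for $j\le0$. Then
$$Z_j=Z_{j-1}+\sum_Uw(U)\,Z_{\min U-5},$$
where $U$ runs over the sets with maximum $j$ and all gaps at most $4$. There are at most $4^{i-1}$ such sets of size $i$, and they satisfy $\min U-5\ge j-1-4i$.

Assume that $Z_k\ge Z_{k-1}/2>0$ for all $k<j$. Then
$$|Z_j-Z_{j-1}|\le Z_{j-1}\sum_{i\ge1}4^{i-1}\,192^{-i}\,16^i=Z_{j-1}/8.$$
The induction continues, and $g(y)=Z_n>0$. ∎

Our kernel is the de la Vallée-Poussin mean of the Hermite expansion. Bounds of the following kind are classical (Thangavelu, 1993), and we include a short proof.

**Lemma S.3.** *For each $m\ge1$ there is a kernel $Q$ on $\mathbb R^2$ that reproduces $p(x)e^{-x^2/2}$ for all polynomials $p$ of degree at most $m$. Uniformly in $y$, and with $C$ absolute, it satisfies*
$$|Q(x,y)|\le C\sqrt m,\qquad\int|Q(x,y)|\,dx\le C,\qquad\int_{|x|>3\sqrt m}|Q(x,y)|\,dx\to0\quad(m\to\infty).$$

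*Proof.* Let $e_j$ be the orthonormal Hermite functions, and put
$$Q(x,y)=\frac1m\sum_{j=m}^{2m-1}\sum_{i\le j}e_i(x)e_i(y),\qquad s(x)=\sum_{j\le2m}e_j(x)^2.$$
The reproducing property is immediate. Mehler's formula states that
$$\sum_j\rho^je_j(x)^2=\{\pi(1-\rho^2)\}^{-1/2}\exp\Big(-\frac{1-\rho}{1+\rho}x^2\Big).$$
Taking $\rho=1-1/(2m)$ gives $s\le C\sqrt m$. Taking $\rho=1/2$ gives $s(x)\le4^me^{-x^2/3}$. Since $|Q(x,y)|^2\le s(x)s(y)$, the first and third bounds follow.

By the Christoffel–Darboux formula,
$$(x-y)Q(x,y)=\frac1m\sum_{j=m}^{2m-1}\sqrt{\frac{j+1}2}\,\big\{e_{j+1}(x)e_j(y)-e_j(x)e_{j+1}(y)\big\}.$$
Orthonormality now gives $\int\{1+m(x-y)^2\}Q(x,y)^2\,dx\le5s(y)\le C\sqrt m$. The Cauchy–Schwarz inequality gives the second bound. ∎

We now prove the lower bound. For bounded $R$ it follows from part (i), provided that $c_0$ is small. So let $m$ be large and put $r=\lceil\log m\rceil$. In Steps 1–3, unnamed constants are absolute.

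**Step 1: A moving average in Haar coordinates.** Let $\rho_a$ be a fixed smooth probability density rescaled to $[-a,a]$. Put
$$h=1_{[-3/2,3/2]}*\rho_{1/4}*\rho_{1/(4r)}^{*r}.$$
Then $h=1$ on $[-1,1]$ and $h=0$ outside $(-2,2)$. Placing derivatives on separate factors gives $\|h^{(l+1)}\|_\infty\le C(Cr)^l$ for $0\le l\le r$.

Let $L$ be a power of $2$. For complex inputs $W_j$, define
$$\zeta(s)=L^{-1/2}\sum_jW_j\,h(s-j/L).$$
Expand each block $(W_j)_{kL\le j<(k+1)L}$ in the orthonormal Haar basis. Write $x_k$ for the coefficient of the constant vector, and call the other coefficients *details*.

On $[k,k+1]$ only the blocks $k-2,\dots,k+2$ contribute. Moreover $\zeta=x_k+v$ there, where $v$ does not depend on $x_k$.

There are $2^i$ Haar vectors at level $i$ in each block. Pair the positive and negative entries of one of them. This shows that its contribution to $\zeta^{(l)}$, per unit coefficient, is at most $2^{-3i/2}\|h^{(l+1)}\|_\infty$. These bounds are summable over all the vectors, uniformly in $L$.

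Let $\mathbb B=[-3\sqrt m,3\sqrt m]^2\subset\mathbb C$. If all contributing coefficients lie in $\mathbb B$, then
$$|\zeta^{(l)}|,\ |v^{(l)}|\le C\sqrt m\,(Cr)^l,\qquad0\le l\le r.\tag{S.9}$$

**Step 2: Avoiding a disc.** Put $n'=\lceil n/L\rceil$ and use the blocks $-2\le k\le n'+2$. Let $\nu$ be the $m$-point Gauss quadrature measure of $N(0,1)$. It has Gaussian moments up to order $2m-1$ and is supported in $[-2\sqrt m,2\sqrt m]$. Draw the real and imaginary parts of all details independently from $\nu$, and condition on them.

We apply Lemma S.2 to the $x_k$. Let $\gamma$ be the standard Gaussian law on $\mathbb C=\mathbb R^2$, and let $V$ consist of the polynomials of degree at most $m$ in each real coordinate. Let $\Gamma$ be the tensor square of $Q(x,y)/\varphi(x)$, where $\varphi$ is the standard normal density. By Lemma S.3, $C_0$ is absolute.

Put $\delta=c/(r\sqrt m)$. Let $E_k$ be the union of two events:

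- $x_k\notin\mathbb B$;
- $0\le k\le n'$, all $x_j$ with $|j-k|\le2$ lie in $\mathbb B$, and $\min_{[k,k+1]}|\zeta|<\delta$.

By Lemma S.3, the first event contributes $o(1)$ to $\theta$ as $m\to\infty$. On the second, $x_k$ lies within $\delta$ of the curve $-v([k,k+1])$. We cover this curve by polynomial arcs, following Yomdin (1987).

Divide $[k,k+1]$ into $N_0$ equal intervals. By (S.9), on each of them $-v$ is within
$$C\sqrt m\,(Cr/N_0)^r/r!\le C\sqrt m\,(Ce/N_0)^r$$
of a polynomial $p$ of degree less than $r$. For a suitable absolute $N_0$ this is at most $Cm^{-5/2}$, which is less than $\delta$ for large $m$.

Split each polynomial arc into at most $2r$ pieces on which both $\operatorname{Re}p+\operatorname{Im}p$ and $\operatorname{Re}p-\operatorname{Im}p$ are monotone. Each piece is a $1$-Lipschitz graph over one of the coordinate axes. Its $2\delta$-neighbourhood meets every line perpendicular to that axis in a set of length at most $8\delta$.

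Use the supremum bound of Lemma S.3 along these lines and the $L^1$ bound across them. Each piece contributes at most $C\sqrt m\,\delta$. Therefore
$$\theta\le Cr\sqrt m\,\delta+o(1)\le\theta_0$$
if $c$ is small and $m$ is large.

Apply Lemma S.2 and average over the finitely many values of the details. We obtain a law $\pi$ on the $D\le2n+12L$ real Haar coordinates, with three properties:

- all coordinates lie in $[-3\sqrt m,3\sqrt m]$;
- every monomial of degree at most $m$ in each coordinate has its standard Gaussian expectation;
- $\delta\le|\zeta|\le C\sqrt m$ throughout $[0,n'+1]$.

**Step 3: The signal belongs to $\mathcal A_1$.** The ratio of the two bounds on $|\zeta|$ is at most $C_1m\log m$. Take the largest $m$ with $C_1m\log m\le R$, so that $m\ge cR/\log R$. Fix $\omega\in(c_1,c_2)$ and set
$$f(t)=\frac{a_1}\delta\operatorname{Re}\big\{e^{2\pi i\omega t}\zeta(t/L)\big\},\qquad0\le t\le n.\tag{S.10}$$
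Its amplitude $A(t)=a_1|\zeta(t/L)|/\delta$ lies in $[a_1,a_2]$. Its phase is $\phi(t)=\omega t+\arg\zeta(t/L)/(2\pi)$.

By (S.9) and $|\zeta|\ge\delta$, the quantities $|A'|$, $|\phi'-\omega|$ and $|\phi''|$ are at most $C(m,a_1)/L$. Fix $L$ large, independently of $n$ and $M$. Extend $f$ beyond $[0,n]$ with constant amplitude and frequency. Then $f\in\mathcal A_1$ almost surely under $\pi$.

**Step 4: The testing problem.** Constants may now depend on $m$ and the signal class. With standard Gaussian coordinates, the linear map (S.10) produces a stationary Gaussian sequence $\Psi$, with covariance
$$\Big(\frac{a_1}\delta\Big)^2\cos\{2\pi\omega(t-s)\}\,\frac1L\sum_jh\Big(\frac{t-j}L\Big)h\Big(\frac{s-j}L\Big).$$
This covariance has finite range, so the spectral density is at most some $C_*$. Define $u$ by $u+1=M/C_*$. We compare
$$H_0:\ Y=\sqrt{u+1}\,\Psi,\qquad\qquad H_1:\ Y=f+\sqrt u\,\Psi,$$
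where $f$ is drawn from $\pi$ independently of $\Psi$. Both errors are admissible. The two laws are images, under the same linear map, of $N(0,(u+1)I_D)$ and $\pi*N(0,uI_D)$. We compare each of these with $\nu^{\otimes D}*N(0,uI_D)$.

Expand a translate of the $N(0,u)$ density to order $m$ in $L^1$. This shows that $\nu*N(0,u)$ and $N(0,u+1)$ are at total variation distance $O(u^{-(m+1)/2})$. The corresponding product laws are at distance $O(Du^{-(m+1)/2})$.

Next let $W$ have law $\pi$ or $\nu^{\otimes D}$. The density of the convolution with respect to $N(0,uI_D)$ is
$$\mathbb E\prod_{i=1}^D\exp\Big(\frac{W_iy_i}u-\frac{W_i^2}{2u}\Big).$$
Suppose that $\max_i|y_i|\le u^{3/4}$. As a function of complex $W_i$, each factor is bounded by $e^2$ on the disc $|W_i|\le u^{1/4}$. On $[-3\sqrt m,3\sqrt m]$ it therefore equals its Taylor polynomial of degree $m$ times $1+O(u^{-(m+1)/4})$.

The product of these Taylor polynomials has the same expectation under both laws. So the logarithm of the ratio of the two densities is $O(Du^{-(m+1)/4})$ on this cube. The complement of the cube has probability $O(De^{-\sqrt u/4})$ under either law.

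If $n\le M^{m/4}$, all these bounds tend to zero as $M\to\infty$. The total variation distance between $H_0$ and $H_1$ then tends to zero. Hence $n^*(M)>M^{m/4}$ for large $M$. Since $m\ge cR/\log R$, the proof is complete. ∎
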